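# Learning the parameters of the SIR model from its trajectory: when does the loss have spurious minima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation can be fitted to a trajectory by minimizing a pointwise error integrated against a measure $\sigma$ on the time axis. We ask which measures make this loss free of spurious minima. For the SIR model with unknown rates and initial state, the answer depends on the observed quantity and not on the measure. If one compartment is observed, then the true parameter is the only critical point for every $\sigma$ with enough support points, and any four values of $S$ or of $I$ determine all four unknowns. For discrete data, the critical point stays unique in the whole parameter space under small noise, uniformly in the weights. If the incidence is observed, then every $\sigma$ with at least five support points has spurious minima for an open set of true parameters. On short windows they lie near an explicit twin epidemic. The Lotka–Volterra equations also have spurious minima for every $\sigma$ with enough support points.

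## 1. Introduction

Fekete, Molnár and Simon [1] treat discrete and continuous measurements together by integrating the error against a probability measure $\sigma$ on $[0,1]$, and they obtain the gradient from an adjoint equation. They test the method on the SIR and Lotka–Volterra equations, observing the first component of each. They report that the iteration can get stuck when started far from the truth, and that varying $\sigma$ helps. This raises the question of which measures, if any, remove the false minima of these models.

To formulate the problem, let $\Xi\subseteq\mathbb R^n$ be open, and let $\xi\in\Xi$ collect the initial condition and the parameters. Our equations are autonomous, so the initial time is taken to be $0$. The observed scalar $x_\xi(\tau)$ is smooth in $(\xi,\tau)\in\Xi\times[0,1]$. Given data $y$, the loss is
$$\mathcal L(\xi)=\int_{[0,1]}\big(x_\xi(\tau)-y(\tau)\big)^2\,d\sigma(\tau).\tag{1}$$
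The data are *exact* if $y=x_{\xi^*}$ for some $\xi^*\in\Xi$. In that case, a *spurious minimum* is a local minimum with positive definite Hessian and positive loss. By the implicit function theorem, it survives small changes of $\xi^*$.

Our main example is
$$\dot S=-\beta SI,\qquad \dot I=\beta SI-\gamma I,\qquad \dot R=\gamma I,\tag{2}$$
with $\xi=(S(0),I(0),\beta,\gamma)\in(0,\infty)^4$. Its incidence is $W=\beta SI$, and its effective reproduction number is $\rho=\beta S/\gamma$.

The identifiability of (2) from a whole output curve is well studied [2], and so is its poor conditioning early in an outbreak [3]. For finitely many measurements, Sontag's theorem [4] shows that $2n+1$ generic experiments separate all distinguishable parameters of an analytic model. For (2), this means nine generic times. Petrica and Popescu [5] obtain local identifiability and local error bounds from the minimal number of times, with an application to (2) when the initial state is known. These results do not describe the other critical points of (1).

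Lega [6] uses the reduction of (2) to a scalar equation to build a different loss, which is quadratic for fixed population size and has a unique critical point. For the SEIR model, a symmetry produces two exact fits [7]. For the Lotka–Volterra equations, local minima have been observed numerically [8].

Section 2 collects the tools. Sections 3 and 4 treat exact and noisy data for an abstract class of families. Section 5 applies the theory to scalar equations and to (2), and Section 6 returns to the experiments of [1].

The main novelty is the following dichotomy.

- If $S$, $I$ or $R$ is observed, then no measure with enough support points gives a false critical point. For $S$ and $I$, four arbitrary times identify $\xi$ globally, and four is optimal (Theorem 7 and Corollary 8).
- If $W$ is observed, then every measure with at least five support points gives spurious minima for some true parameters (Theorems 10 and 11). Among epidemics with $\rho>1/2$ on the window, any five times identify $\xi$, and no four times do so for all $\xi$ (Theorems 9 and 10).

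The Haar conditions and the sign change argument of Proposition 1 and Theorem 4 are classical in approximation theory [9, 10]. Counting intersections of solution curves by Rolle's theorem is in the spirit of [11]. Our contribution lies in the sharp counts for these equations, the global statement for noisy data, and the construction of the spurious minima.

## 2. General approach

We write $\delta$ for the derivative with respect to $\xi$ in a direction $\delta\xi$. We call $(x_\xi)$ a *Haar family* if the following two conditions hold.

**(H1)** If $\xi\ne\tilde\xi$, then $x_\xi-x_{\tilde\xi}$ has at most $n-1$ zeros in $[0,1]$.

**(H2)** For every $\xi$ and every $\delta\xi\neq0$, the function $\delta x_\xi$ has at most $n-1$ zeros in $[0,1]$.

Both conditions are preserved when we restrict to an open subset of $\Xi$, change coordinates in $\Xi$, or pass between a positive output and its logarithm.

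The second condition forces the residual to oscillate at a critical point. To see this, the square in (1) is not needed. By a *general loss* we mean $\int h(\tau,x_\xi(\tau))\,d\sigma(\tau)$, where $h$ and $\partial_2h$ are continuous and $\partial_2h(\tau,x)$ has the sign of $x-y(\tau)$. Squared logarithmic errors and the Poisson deviance are examples.

**Proposition 1.** *Assume (H2), and let $\xi$ be a critical point of a general loss. Then either $x_\xi=y$ holds $\sigma$-almost everywhere, or $x_\xi-y$ takes nonzero values of alternating sign at $n+1$ increasing points of $\operatorname{supp}\sigma$.*

*Proof.* Put $g(\tau)=\partial_2h(\tau,x_\xi(\tau))$ and $G(\tau)=\nabla_\xi x_\xi(\tau)$. Suppose that $A=\{\tau\in\operatorname{supp}\sigma:g(\tau)\ne0\}$ has positive measure. We have $\int_A gG\,d\sigma=0$. In finite dimensions, the mean of a function lies in the convex hull of its values. Hence Carathéodory's theorem gives
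$$\sum_j c_j\,g(t_j)G(t_j)=0,\qquad c_j>0,$$
with at most $n+1$ distinct points $t_j\in A$.

By (H2), the vectors $G$ at any $n$ distinct times are independent, so exactly $n+1$ points occur. The determinant of $n$ such vectors has constant sign, because the set of increasing $n$-tuples is connected. By Cramer's rule, the coefficients $c_jg(t_j)$ alternate in sign. ∎

To verify the Haar conditions, we compare monotone functions through their velocities. If $\dot x$ does not vanish, then $\dot x=f(x)$ for a function $f$ on the range of $x$.

**Proposition 2.** *(a) Let $\dot x=f(x)$ and $\dot{\tilde x}=\tilde f(\tilde x)$ be nowhere zero. If $x-\tilde x$ has $r\geq2$ zeros, then $f-\tilde f$ has at least $r-1$ zeros in the common range of $x$ and $\tilde x$.*

*(b) Let $\dot x=f(x,\xi)\neq0$, with $f$ smooth. If $\delta x$ has $r$ zeros, then $\delta f$, taken at fixed $x$, has at least $r-1$ zeros in the range of $x$. If $\delta f\equiv0$ there and $\delta x$ has a zero, then $\delta x\equiv0$.*

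*Proof.* In (a), the inverse functions agree at $r$ points, and their derivatives are $1/f$ and $1/\tilde f$. In (b), the variational equation gives $\frac{d}{dt}(\delta x/\dot x)=\delta f(x)/\dot x$. Both parts now follow from Rolle's theorem. ∎

In the opposite direction, spurious minima arise when two outputs have high order contact. Let
$$J(\xi)=\big(x_\xi^{(k)}(0)\big)_{k=0}^{n-1},\qquad \mathcal L_T(\xi)=\int\big(x_\xi(T\tau)-x_{\xi^*}(T\tau)\big)^2d\sigma(\tau).$$
Thus $\mathcal L_T$ is the loss for the window $[0,T]$.

**Proposition 3.** *Suppose that $J(\eta)=J(\xi^*)$, that $J'(\eta)$ is invertible, and that $c=x_\eta^{(n)}(0)-x_{\xi^*}^{(n)}(0)\ne0$. Let $\sigma$ have at least $n$ support points. Then for all small $T>0$, the loss $\mathcal L_T$ has a nondegenerate local minimum $\eta_T$, and $\eta_T\to\eta$ as $T\to0$. Its value is zero if $\sigma$ has exactly $n$ support points, and positive otherwise.*

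*Proof.* For bounded $u\in\mathbb R^n$ and small $T$, define $\xi$ near $\eta$ by $J_k(\xi)=J_k(\eta)+k!\,T^{n-k}u_k$. By Taylor's formula with integral remainder,
$$r(T,u,\tau)=T^{-n}\big(x_\xi(T\tau)-x_{\xi^*}(T\tau)\big)$$
extends smoothly to $T=0$, where it equals $\sum_{k<n}u_k\tau^k+c\tau^n/n!$.

Thus $\int r^2d\sigma$ at $T=0$ is a quadratic function of $u$ with positive definite Hessian. The implicit function theorem continues its minimum to small $T>0$, for which $u$ is a local coordinate on $\Xi$.

If there are more than $n$ support points, then the limiting value is positive, since a polynomial of degree $n$ cannot vanish at all of them. If there are exactly $n$, then the $n$ residuals have an invertible Jacobian in $u$ for small $T$, so they vanish at a critical point. ∎

## 3. The case of exact data

**Theorem 4.** *Consider a Haar family with exact data $y=x_{\xi^*}$, and let $\sigma$ have at least $n$ support points. Then $\xi^*$ is the only critical point of any general loss. Every gradient flow line of (1) either converges exponentially to $\xi^*$ or eventually leaves every compact subset of $\Xi$.*

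*Proof.* The point $\xi^*$ is critical. At any critical point $\xi$, both alternatives of Proposition 1 give $n$ zeros of $x_\xi-x_{\xi^*}$, so $\xi=\xi^*$ by (H1).

An accumulation point of a gradient flow line in $\Xi$ is critical, so it equals $\xi^*$. The Hessian of (1) there is $2\int GG^{\mathsf T}d\sigma$, which is positive definite by (H2). This gives exponential convergence. ∎

The number $n$ is optimal. With fewer support points, (H2) shows that the exact fits form a manifold of positive dimension.

Moreover, given (H2), the bound in (H1) is necessary. Suppose that two different functions $x_\xi$ and $x_{\xi^*}$ agree at $n$ times. Then $\xi$ is a nondegenerate minimum for the uniform measure on these times. Adding a small multiple of Lebesgue measure turns it into a nearby spurious minimum.

## 4. The case of noisy data

A perturbation argument would extend Theorem 4 to noisy data only on compact subsets of $\Xi$, with a noise threshold depending on $\sigma$. For discrete data, we can cover the whole of $\Xi$ and all weights at once.

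**Theorem 5.** *Fix a Haar family, a point $\xi^*$, and distinct times $\tau_1,\dots,\tau_N$ with $N\ge n$. There are $\varepsilon_0,C>0$ with the following property. If*
$$\varepsilon=\max_j|y_j-x_{\xi^*}(\tau_j)|\le\varepsilon_0,$$
*then for all weights $\sigma_j>0$, the loss $\sum_j\sigma_j(x_\xi(\tau_j)-y_j)^2$ has exactly one critical point in $\Xi$. It is a nondegenerate global minimum and lies within $C\varepsilon$ of $\xi^*$.*

*Proof.* All implied constants below are independent of the weights. Write $r_j(\xi)=x_\xi(\tau_j)-y_j$.

For a set $A$ of $n$ indices, evaluation at the corresponding times is a diffeomorphism of $\Xi$ onto an open set, by (H1) and (H2). For small $\varepsilon$, this has two consequences.

1. There is $\eta_A\in\Xi$ with $r_j(\eta_A)=0$ for $j\in A$, and $r_j(\eta_A)=O(\varepsilon)$ for all $j$.
2. If $\xi\in\Xi$ satisfies $r_j(\xi)=O(\varepsilon)$ for all $j\in A$, then $\xi-\xi^*=O(\varepsilon)$.

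*Location.* Let $\xi$ be critical. If all its residuals vanish, then the second fact applies. Otherwise, Proposition 1 gives a set $B$ of $n+1$ indices and signs $e_j$, alternating in time, with $e_jr_j(\xi)>0$ on $B$.

Fix $k\in B$ and put $\eta=\eta_{B\setminus\{k\}}$. Then $e_j(x_\xi-x_\eta)(\tau_j)>0$ for $j\in B\setminus\{k\}$. By (H1), this inequality must fail for $j=k$. Therefore
$$0<e_kr_k(\xi)\le e_kr_k(\eta)=O(\varepsilon).$$
As $k\in B$ was arbitrary, $\xi-\xi^*=O(\varepsilon)$ in this case too. In particular, all residuals of $\xi$ are $O(\varepsilon)$.

*Nondegeneracy.* Let $A$ index the $n$ largest weights, and let $w$ be the smallest of these. In the equation $\sum_j\sigma_jr_jG(\tau_j)=0$, the terms outside $A$ are $O(w\varepsilon)$. The vectors $G(\tau_j)$ with $j\in A$ are uniformly independent near $\xi^*$, so $\sigma_jr_j=O(w\varepsilon)$ for every $j$. Hence half the Hessian satisfies
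$$\sum_j\sigma_jG(\tau_j)G(\tau_j)^{\mathsf T}+\sum_j\sigma_jr_j\nabla_\xi^2x_\xi(\tau_j)\ \ge\ w\,(c-O(\varepsilon))\operatorname{Id}$$
with $c>0$. This is positive definite if $\varepsilon_0$ is small.

*Uniqueness.* Join the exact data to $y$ by a segment. Along it, all critical points are nondegenerate and lie in a fixed compact ball. Their number is therefore constant, and it equals one by Theorem 4.

*Minimality.* With $A$ as above, $\mathcal L(\eta_A)=O(w\varepsilon^2)$. If $\mathcal L(\xi)\le\mathcal L(\eta_A)$, then $r_j(\xi)=O(\varepsilon)$ on $A$, so this sublevel set is compact. The global minimum is thus attained, necessarily at the critical point. ∎

## 5. Application of the general theory

### 5.1. The case of a scalar equation

**Proposition 6.** *Let $f_1,\dots,f_k$ be smooth on an open interval, and suppose that each nontrivial linear combination has at most $k-1$ zeros. Then the nonconstant solutions on $[0,1]$ of $\dot x=\sum_j\theta_jf_j(x)$ form a Haar family in $\xi=(x(0),\theta)$, with $n=k+1$.*

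*Proof.* If two solutions agree at $k+1$ times, then Proposition 2(a) gives $\theta=\tilde\theta$, and the solutions coincide by uniqueness. If $\delta x$ has $k+1$ zeros, then Proposition 2(b) gives first $\delta\theta=0$ and then $\delta x\equiv0$. ∎

In particular, Theorems 4 and 5 apply to polynomial right hand sides of any degree with unknown coefficients.

### 5.2. The case of an observed compartment

In the variables $s=\beta S$ and $i=\beta I$, system (2) becomes
$$\dot s=-si,\qquad \frac{di}{dt}=(s-\gamma)i,\tag{3}$$
and $K=s+i-\gamma\log s$ is constant in time.

**Theorem 7.** *The outputs $S$ and $I$ of (2) are Haar families with $n=4$. The output $R$, with $R(0)$ as a further unknown, is a Haar family with $n=5$.*

*Proof. The output $S$.* The function $z=\log S$ satisfies
$$\dot z=-i=\beta e^z-\gamma z-K_1,\qquad K_1=\beta\big(S(0)+I(0)\big)-\gamma\log S(0).$$
The numbers $(z(0),\beta,\gamma,K_1)$ are coordinates on $(0,\infty)^4$. A nontrivial combination of $1,z,e^z$ has at most two zeros, so Proposition 6 applies.

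*The output $I$.* This function need not be monotone, but its growth rate $v=\dot I/I=s-\gamma$ is. Indeed, $\dot v=f(v)=-si<0$, where $s=v+\gamma$ and $i=K-s+\gamma\log s$. Differentiation eliminates $K$:
$$f'(v)=\frac{f(v)}{v+\gamma}+v.\tag{4}$$

Suppose that $I$ and $\tilde I$ agree at four times. Then $v-\tilde v$ has three zeros, so $f-\tilde f$ has two zeros in the common range. There, (4) gives
$$\left(\frac{f-\tilde f}{v+\tilde\gamma}\right)'=\frac{(\tilde\gamma-\gamma)\,f}{(v+\gamma)(v+\tilde\gamma)^2}.$$
The right hand side has no zero unless $\gamma=\tilde\gamma$. Hence $\gamma=\tilde\gamma$, and then $f\equiv\tilde f$. At a time when $v=\tilde v$, we obtain $(s,i)=(\tilde s,\tilde i)$, and by (3) this holds at all times. At a time when $I=\tilde I$, we obtain $\beta=\tilde\beta$. This proves (H1).

Suppose next that $\delta I$ has four zeros. Then $\delta v=\frac{d}{dt}(\delta I/I)$ has three zeros, and $\delta f$ has two. Linearizing (4) gives
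$$\left(\frac{\delta f}{v+\gamma}\right)'=-\frac{f\,\delta\gamma}{(v+\gamma)^3}.$$
Hence $\delta\gamma=0$ and $\delta f\equiv0$. Proposition 2(b) yields $\delta v\equiv0$. Thus $\delta s\equiv\delta i\equiv0$, and $\delta I/I$ is a constant, which must be zero. Since $\beta=i/I$ and $S=s/\beta$, we get $\delta\xi=0$. This proves (H2).

*The output $R$.* The pair $(\gamma S,\gamma I)$ solves (2) with $\beta/\gamma$ in place of $\beta$. So $\dot R=\gamma I$ is the previous family in other coordinates. Five zeros of $R-\tilde R$, or of $\delta R$, give four zeros of its derivative, and both conditions follow. ∎

**Corollary 8.** *The values of $S$, or of $I$, at any four distinct times determine $(S(0),I(0),\beta,\gamma)$. For exact data and any $\sigma$ with at least four support points, the true parameter is the only critical point of any general loss in $(0,\infty)^4$. For noisy discrete data, Theorem 5 applies. The same holds for $R$ with five times and five unknowns.*

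### 5.3. The case of observed incidence

Let $\Xi_+$ be the open set of parameters for which $\rho>1/2$ on $[0,1]$. This regime includes the peak of $I$, where $\rho=1$, and everything before it. Put
$$z=\log W,\qquad m=2s-\gamma,\qquad p=\dot z=s-i-\gamma,\qquad q=\dot p=-im.$$
The conditions $\rho>1/2$, $m>0$ and $q<0$ are equivalent. The numbers $m$ and $-2i$ are the roots of $X^2-(\gamma+2p)X+2q$. So for $q<0$,
$$m=M(p,q,\gamma):=\tfrac12\Big(\gamma+2p+\sqrt{(\gamma+2p)^2-8q}\Big).$$

We recover $s=(m+\gamma)/2$, $i=-q/m$ and $\beta=sie^{-z}$. Hence the initial values of $(z,p,q)$, together with $\gamma$, are coordinates on $\{\rho(0)>1/2\}$, subject only to $q<0<\gamma$. One more differentiation gives
$$\dot q=pq+\kappa q^2,\qquad \kappa(p,q,\gamma)=\frac{\gamma}{M(p,q,\gamma)^2}.\tag{5}$$

In (4), the right hand side was monotone in $\gamma$. To examine $\kappa$, fix $(p,q)$ and $\lambda>0$, and let $\tilde m,\tilde i$ belong to $\tilde\gamma=\lambda^2\gamma$. Evaluate the quadratic for $\tilde\gamma$ at $X=\lambda m$, using $2p=m-2i-\gamma$ and $q=-im$. The result is
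$$(\lambda m-\tilde m)(\lambda m+2\tilde i)=(\lambda-1)\,m\,D_\lambda,\qquad D_\lambda=2i+2\lambda s-\lambda(\lambda+2)\gamma.$$
Therefore
$$\operatorname{sign}\big(\kappa(p,q,\lambda^2\gamma)-\kappa(p,q,\gamma)\big)=\operatorname{sign}\big((\lambda-1)D_\lambda\big).\tag{6}$$
Since $D_\lambda$ can vanish, monotonicity fails. This costs at most one further measurement.

**Theorem 9.** *Two points of $\Xi_+$ whose incidences agree at five times are equal.*

*Proof.* Label the points so that $\tilde\gamma=\lambda^2\gamma$ with $\lambda\ge1$, and write $q=f(p)$ and $\tilde q=\tilde f(\tilde p)$. The function $p-\tilde p$ has four zeros, so $\Delta=f-\tilde f$ has three zeros in the common range. By (5), $f'=p+\kappa(p,f,\gamma)f$. Hence
$$\Delta'=A\Delta+B,\qquad B=f\cdot\big(\kappa(p,f,\gamma)-\kappa(p,f,\tilde\gamma)\big),$$
where the continuous function $A$ is the mean of $\partial_q\big(q\,\kappa(p,q,\tilde\gamma)\big)$ between $\tilde f$ and $f$. Rolle's theorem, applied to $e^{-\int A}\Delta$, shows that $B$ has two zeros.

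If $\lambda>1$, then by (6) these are zeros of $D_\lambda$ along the first solution. This is impossible, because
$$\dot D_\lambda=2i\big((1-\lambda)s-\gamma\big)<0.$$
Thus $\lambda=1$, so $B\equiv0$ and $\Delta\equiv0$. At a time when $p=\tilde p$, the triples $(p,q,\gamma)$ agree, and so the solutions of (3) coincide. Finally, $W=si/\beta$ gives $\beta=\tilde\beta$. ∎

The zeros of $D_\lambda$ also locate the spurious minima. Given an initial state with $\rho>1/2$, the equation $D_\lambda=0$ has exactly one positive root,
$$\lambda=\rho-1+\sqrt{(\rho-1)^2+2i/\gamma}.$$
We define the *twin* of this state by
$$\tilde\gamma=\lambda^2\gamma,\qquad \tilde s=\frac{\lambda m+\lambda^2\gamma}{2},\qquad \tilde i=\frac i\lambda,\qquad \tilde\beta=\beta\,\frac{\tilde s\,\tilde i}{s\,i}.$$
By the identity preceding (6), this is the state with rate $\tilde\gamma$ and the same $(z,p,q)$, and it has $\tilde m=\lambda m$. It differs from the original state unless $s+i=3\gamma/2$.

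The reproduction numbers satisfy $2\tilde\rho-1=(2\rho-1)/\lambda$. At the start of an outbreak, that is, in the limit $i\to0$ with $\rho>1$, this becomes
$$(\rho-1)(\tilde\rho-1)=\tfrac14 .$$
For example, the twin of an emerging epidemic with $\rho=3$ has $\tilde\rho=9/8$ in this limit.

**Theorem 10.** *Let $W$ be observed, and let $\xi^*$ satisfy $\rho>1/2$ and $s+i\ne3\gamma/2$ at time zero. If $\sigma$ has at least five support points, then for all small $T$, the loss $\mathcal L_T$ has a spurious minimum that tends to the twin of $\xi^*$ as $T\to0$. Moreover, for any four times in $[0,1]$, there are two different points of $\Xi_+$ with the same incidence at these times.*

*Proof.* We apply Proposition 3 with $\eta$ the twin. Its hypotheses may be checked for $z=\log W$. At time zero, the two points have the same $z,p,q,\kappa$. By (5), their derivatives agree up to order three.

Next, $\dot\kappa=-2\kappa\dot m/m=-2\kappa q(\kappa+1/m)$. Since $\tilde m=\lambda m\ne m$, the values of $\dot\kappa$ differ. Differentiating (5) shows that the fourth derivatives of $z$ differ.

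Lastly, $J'$ is invertible exactly when $\partial_\gamma\kappa\neq0$. From $\partial_\gamma M=m/(m+2i)$ we get
$$\partial_\gamma\log\kappa=\frac{D_1}{\gamma(m+2i)}.$$
Applying (6) at $\eta$ shows that the unique positive root of its polynomial $D$ is $1/\lambda\neq1$. So $D_1\ne0$ at $\eta$, and the first assertion follows.

For a measure on four given times, Proposition 3 yields a second exact fit. Multiplying $\beta$ and $\gamma$ by $T$ replaces $W(\tau)$ by $TW(T\tau)$. This transfers both fits to the window $[0,1]$, and both lie in $\Xi_+$ for small $T$. ∎

One might hope that observing the rise, peak and decline of the outbreak removes the problem. It does not. A pulse
$$\ell(\tau)=A\operatorname{sech}^2\big(k(\tau-\tau_0)\big),\qquad A,k>0,\quad \tau_0\in\mathbb R,$$
arises from (2) in two classical limits: the near-threshold approximation of Kermack and McKendrick [12], and logistic growth at $\gamma=0$. We show that, transversally to the pulses, these two branches meet at an acute angle in every $L^2(\sigma)$. Each branch then carries a spurious minimum for data from the other.

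**Theorem 11.** *Let $W$ be observed, let $\sigma$ have at least five support points, and let $\ell$ be any pulse. For small $\varepsilon>0$, there are $\xi^*_\varepsilon,\eta_\varepsilon\in\Xi_+$ such that $\eta_\varepsilon$ is a spurious minimum for the exact data of $\xi^*_\varepsilon$. As $\varepsilon\to0$, uniformly on $[0,1]$, both incidences tend to $\ell$, while $\rho\to1$ for $\xi_\varepsilon^*$ and $\rho\to\infty$ for $\eta_\varepsilon$. The statement also holds with these two limits of $\rho$ exchanged.*

*Proof.* Put $\kappa_0=\kappa(p,q,\varepsilon)$ and $\kappa_1=\kappa(p,q,1/\varepsilon)$, that is,
$$\kappa_0=\frac{\varepsilon}{M(p,q,\varepsilon)^2},\qquad \kappa_1=\frac{4\varepsilon}{\big(1+2\varepsilon p+\sqrt{(1+2\varepsilon p)^2-8\varepsilon^2q}\big)^2}.$$
For $q<0$, both are smooth across $\varepsilon=0$, where they vanish and have positive $\varepsilon$-derivatives $c_0$ and $c_1$.

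Let $W_j(a,\varepsilon)=e^z$, where $z$ solves (5) with $\kappa_j$ and initial values $a=(z,p,q)(0)$. The function $\log\ell$ satisfies $\dot q=pq$ and $q<0$. Call its initial values $a_0$. Near $(a_0,0)$, the functions $W_j$ are defined on $[0,1]$, depend smoothly on $(a,\varepsilon)$, and satisfy $W_0(a,0)=W_1(a,0)$.

For $\varepsilon>0$, they are incidences of points of $\Xi_+$, and $(a,\varepsilon)$ are local coordinates. Since $\rho=(1+m/\gamma)/2$, we have $\rho\to\infty$ on branch $0$ and $\rho\to1$ on branch $1$.

*The angle.* At $(a_0,0)$, let $e_1,e_2,e_3$ be the derivatives of $W_j$ with respect to $a$, and let $w_j=\partial_\varepsilon W_j$. Linearizing (5) along $\log\ell$ gives the operator
$$\mathcal A\zeta=\zeta'''-p\zeta''-q\zeta'=\big(q\,(\zeta'/q)'\big)',$$
where primes denote time derivatives. The functions $e_k/\ell$ form a basis of its kernel, and $\mathcal A(w_j/\ell)=c_jq^2>0$.

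By Rolle's theorem and the factored form of $\mathcal A$, a nonzero element of the kernel has at most two zeros, and a function with $\mathcal A\zeta>0$ has at most three. Thus, for any convex combination $w$ of $w_0$ and $w_1$, no nontrivial combination of $e_1,e_2,e_3,w$ has four zeros.

Let $H_w$ be the determinant of the values of these four functions at four distinct times. It does not vanish as $w$ moves from $w_0$ to $w_1$, so $H_{w_0}H_{w_1}>0$. Let $P$ be the orthogonal projection in $L^2(\sigma)$ onto the complement of the span of the $e_k$. The Cauchy–Binet formula for integrals (Andréief's identity) gives
$$\det\big(\langle e_k,e_l\rangle\big)\cdot\langle Pw_0,Pw_1\rangle=\frac1{4!}\int H_{w_0}H_{w_1}\,d\sigma^{\otimes4}>0.$$

*The minimum.* Take the data $W_{1-j}(a_0,\varepsilon)$ and the candidates $W_j(a_0+\varepsilon u,\varepsilon\nu)$. The residual divided by $\varepsilon$ extends smoothly to $\varepsilon=0$. Hence so does $\varepsilon^{-2}\mathcal L$, with limit
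$$\Big\|\sum_ku_ke_k+\nu w_j-w_{1-j}\Big\|^2_{L^2(\sigma)}.$$
This quadratic has a positive definite Hessian, and at its minimum
$$\nu=\frac{\langle Pw_0,Pw_1\rangle}{\|Pw_j\|^2}>0.$$
The implicit function theorem gives a nondegenerate local minimum for small $\varepsilon>0$. It corresponds to a point of $\Xi_+$ because $\nu>0$. Its value of $\gamma$ differs from the true one, so its loss is positive by Theorem 9. The choices $j=0$ and $j=1$ give the two assertions. ∎

## 6. The two experiments revisited

The first experiment of [1] fits (2) to the output $S$. Corollary 8 shows that, with exact data, this loss has no false critical point for any measure with at least four support points. The same holds for the expected loss under centred additive noise, which differs from it by a constant.

The second experiment fits
$$\dot u=(a-bv)u,\qquad \dot v=(du-c)v$$
to the output $u$. This output depends on $b$ and $v(0)$ only through their product. We therefore set $b=1$ and $\xi=(u(0),v(0),a,c,d)\in(0,\infty)^5$.

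**Theorem 12.** *For every $\sigma$ with at least six support points, the Lotka–Volterra loss has a spurious minimum for a nonempty open set of true parameters.*

*Proof.* Put $z=\log u$, $p=\dot z=a-v$, $m=c-du$, $q=\dot p=vm$ and $Y=duv$. Where $m\ne0$, the initial values of $(z,p,q,m,Y)$ are coordinates, and
$$\dot q=-qm-pY,\qquad \dot m=-pmY/q,\qquad \dot Y=(p-m)Y.$$
It follows that $\ddot q=qm^2+Y(3pm-p^2-q)$. At a point with $p=q=1$, a further differentiation gives
$$q^{(3)}=-m^3+Y(-6m^2+9m-4)+Y^2(1-3m).$$
At such a point, $\det\partial(\dot q,\ddot q)/\partial(m,Y)=3Y+2-m$.

Now take
$$\xi^*=(1,\tfrac17,\tfrac87,14,7),\qquad \eta=(1,\tfrac16,\tfrac76,18,12),$$
for which $(m,Y)=(7,1)$ and $(6,2)$, respectively. Both points have $(z,p,q,\dot q,\ddot q)=(0,1,1,-8,68)$. Their values of $z^{(5)}=q^{(3)}$ are $-598$ and $-616$, and the determinant at $\eta$ is $2$.

Proposition 3 gives a spurious minimum of $\mathcal L_T$ for small $T$. Multiplying $v(0),a,c,d$ by $T$ transfers it to the window $[0,1]$. It persists for nearby true parameters. ∎

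Thus no fixed measure, discrete or continuous, removes the spurious minima of the second model for all true parameters, while the first model has none to remove.

We close with the limits of these results. Theorem 4 does not exclude a descent that slows down on a plateau or leaves every compact subset of the parameter space. The spurious minima we construct have small loss, and we do not claim that they occur for every true parameter on a given window. The results on incidence treat the initial susceptible population as unknown, as in [1]. Lastly, we have not determined how many incidence values are needed once $\rho$ falls below $1/2$ within the window.
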